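# Bounding Search-Based Model Integration by Counting Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based model integration (SMI) computes the volume of an SMT($\mathcal{LRA}$) theory whose primal graph is a tree. Zeng and Van den Broeck (2019) bound its search space by $O(l\cdot(n^3\cdot m^{h_p})^{h_t})$. Existing analyses track the growth of the number of polynomial pieces from level to level. We give a proof with no such recurrence. Every critical point is determined by at most $h_p$ literals read as equations, so a variable has at most $m^{h_p}$ critical points. The theorem follows by multiplication, with an explicit constant and a better dependence on $n$. The original statement leaves the root of the primal graph unspecified, and it is false for some choices of root. A matching lower bound shows that our proof covers every choice for which it is true.

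## 1 INTRODUCTION

Weighted model integration (WMI) expresses probabilistic inference as integration over the solutions of a logical theory with linear constraints (Belle et al., 2015). Its unweighted form, model integration (MI), asks for the volume of the solution set. The SMI algorithm of Zeng and Van den Broeck (2019) computes this volume by trying finitely many values for each variable and interpolating. Their main result, Theorem 4.4, bounds the size of this search.

The difficulty lies in bounding the number of polynomial pieces of one variable. The original proof propagates an asymptotic estimate up a path of the primal graph. It then estimates degrees and covers the search tree by paths. The induction follows only one child of each variable and has an unspecified constant in its hypothesis. A later analysis of message passing accounts for all children, using coupled recurrences and powers of a nilpotent matrix (Zeng et al., 2020a).

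In this paper, we look at one endpoint of one piece and ask which literals produced it. They lie along a single path, however much the graph branches, and they determine the endpoint. It is therefore enough to count small sets of literals. The whole proof is in Appendices A.1 and A.2, and it uses only the definition of the algorithm. The remaining proofs are independent additions.

## 2 BACKGROUND

Let $\theta$ be an SMT($\mathcal{LRA}$) theory in conjunctive normal form, with $n$ real variables and $m\ge1$ distinct literals. As in the original theorem, this is the unweighted theory on which SMI runs, and its integrals are assumed finite. The *equation* of a literal is obtained by replacing its relation symbol with "$=$".

The *primal graph* $G$ joins two variables if they share a clause. We assume that $G$ is a tree, so a clause mentions one variable or two adjacent ones. A *pseudo tree* $T$ is a rooted tree on the variables in which every edge of $G$ joins a vertex to one of its ancestors. It has $l$ leaves and height $h_t$. All heights count vertices.

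**Search.** SMI starts at the root of $T$. When it is called at a variable $y$, the ancestors of $y$ already have values. The *current theory* consists of the clauses that mention $y$ or its descendants, with those values substituted. It has at most $m$ literals.

The call obtains from a procedure PE_NODE a list of intervals for $y$, called *pieces*, each with a degree $d$. It picks $d+1$ values in the interior of each piece. For each value, it calls SMI once at every child of $y$ in $T$ and multiplies the results. It then interpolates and integrates over each piece.

The *search space* has one OR node for each call and one AND node for each value picked. No caching is used.

**Piece Enumeration.** Let $H$ be the component of $y$ in the primal graph of the current theory, rooted at $y$. PE_NODE works from the leaves of $H$ upward, collecting the values at which integration bounds meet. These *critical points* of a variable $v$ arise in three ways, where $c$ is a child of $v$ in $H$.

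- **(C1)** Solve the equation of a literal in $v$ alone.
- **(C2)** Take two literals in $v$ and $c$ whose equations have a unique common solution, and read off $v$.
- **(C3)** Take a literal in $v$ and $c$, set $c$ to one of its critical points, and solve the equation for $v$.

Here a literal "in $v$ and $c$" has nonzero coefficients on both variables. The pieces of $v$ are the intervals into which its critical points cut the line. Unsatisfiable intervals are discarded, which can only remove critical points higher up.

Degrees are computed in the same pass. A leaf has degree $0$, integrating out a child adds at most $1$, and the contributions of different children are summed. For completeness, Appendix B checks that these pieces and degrees make the interpolation exact.

**Example 2.1.** Consider the theory
$$(0<y)\land(y<x+1)\land(z+1<x)\land(x<2z)\land(z<3),$$
whose primal graph is the path $y,x,z$, rooted at $y$. Variable $z$ has the critical point $3$. Variable $x$ has $2$ by (C2), and $4$ and $6$ by (C3). Variable $y$ has $0$ by (C1), and $3$, $5$ and $7$ by (C3).

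## 3 STRUCTURE IN CRITICAL POINTS

This section makes the height of the primal graph precise and then relates it to critical points.

### 3.1 HEIGHT OF THE PRIMAL GRAPH

An undirected tree has a height only after a root is chosen, and SMI chooses a new root in every call. The original proof applies its piece bound for height $h_p$ to every instantiated variable. It therefore needs $h_p$ to bound the heights of all the rooted trees given to PE_NODE. We make this explicit.

**Definition 3.1. (Primal Height)** Let $h(y)$ be the number of vertices on a longest path of $G$ that starts at $y$ and stays among $y$ and its descendants in $T$. The *primal height* is $h_p=\max_y h(y)$. The *total height* $E$ is the largest sum of $h(y)$ along a root-to-leaf path of $T$.

Thus $E\le h_ph_t$, and in a call at $y$ the tree $H$ has height at most $h(y)$. If $T$ is $G$ itself with a chosen root, then $h_p$ is its ordinary height. For any $T$, the value $h_p$ is at most the largest height of $G$ over all roots. Section 4.2 deals with every other way of measuring the height.

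**Example 3.2.** Let $G$ be the star with center $y$ and leaves $x_1,x_2,x_3$. If $T$ is the star rooted at $y$, then $h_p=h_t=2$ and $E=3$. If $T$ is the chain $x_1,x_2,y,x_3$, then the values of $h$ along it are $3,3,2,1$. In that case $h_p=3$, $h_t=4$ and $E=9$.

### 3.2 WITNESSES

**Definition 3.3. (Witness)** A nonempty set of literals is a *witness* for $y=\alpha$ if their equations have a common solution and every common solution has $y=\alpha$.

In Example 2.1, the equations $y=x+1$, $x=2z$, $z=3$ force $y=7$. The equations $y=x+1$, $x=2z$, $z+1=x$ force $y=3$. Each witness has as many literals as the path has vertices. The same holds in general.

**Proposition 3.4.** *In any call at $y$, every critical point of $y$ has a witness of at most $h(y)$ literals of the current theory. Hence $y$ has at most $m^{h(y)}$ critical points.*

The reason is that each rule refers to at most one earlier critical point, so a derivation never branches.

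## 4 COMPLEXITY ANALYSIS

### 4.1 SIZE OF THE SEARCH SPACE

By Proposition 3.4, a call at $y$ has at most $2m^{h(y)}$ pieces. Each piece needs at most $n$ values. Multiplying along the pseudo tree gives the theorem of Zeng and Van den Broeck.

**Theorem 4.1. (Size of Search Space)** *Let $\theta$ have $n$ real variables, $m$ literals and a tree primal graph. Let $T$ be any pseudo tree, with $l$ leaves and height $h_t$, and let $h_p$ be the primal height. The number of nodes in the SMI search space is at most*
$$(2n)^{h_t+1}\,m^{E}\;\le\;4\,n^{3h_t}\,m^{E}\;\le\;4\,(n^3\cdot m^{h_p})^{h_t}.$$
*In particular, it is $O(l\cdot(n^3\cdot m^{h_p})^{h_t})$.*

The first bound replaces $n^3$ by $2n$ at each level. The consequence for balanced trees holds at any root.

**Corollary 4.2.** *Let $n\ge2$, and suppose that $G$ has height $h_0$ at some root. For a suitable pseudo tree of height $O(\log n)$, the search space has size $n^{O(\log n+h_0\log m)}$.*

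This is quasi-polynomial when $h_0=O(\log n)$.

### 4.2 TIGHTNESS

One might hope to measure the height at a root unrelated to $T$. The next result determines exactly when this is allowed.

**Proposition 4.3.** *Fix a tree $G$ on $n$ vertices and a pseudo tree $T$ for it. For every $k\ge1$, there is a theory with primal graph $G$ and $m=2n+2k(2n-1)$ literals whose SMI search space has at least $k^E$ nodes.*

For fixed $G$ and $T$, the worst-case size therefore grows as $m^E$. Now let $h$ be any number proposed as the height of $G$.

- If $E\le h\cdot h_t$, Theorem 4.1 proves the bound $O(l\cdot(n^3\cdot m^{h})^{h_t})$, with constant $4$.
- If $E>h\cdot h_t$, Proposition 4.3 shows that this bound is false.

So Definition 3.1 gives up no valid case of the original statement.

**Example 4.4.** Take the star of Example 3.2 with the chain as pseudo tree. Measuring the height at the center gives $h=2$ and predicts $O(m^8)$ nodes, whereas the worst case has order $m^9$. With the star itself as pseudo tree, the worst case has order $m^3$. Counting either height in edges would then predict at most $O(m^2)$, which is why heights must count vertices.

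## 5 RELATED WORK

The SMI algorithm and the bound reproved here are due to Zeng and Van den Broeck (2019). Zeng et al. (2019, Theorem 8) carry the bound over to message passing by appeal to that paper. They also prove hardness on long paths by encoding subset sums, and our lower bound uses a similar device.

The closest separate analysis that we know is that of Zeng et al. (2020a, Propositions 22–24). They show that piece counts add at variables, and that $p$ pieces become at most $2pc+c^2$ across a subformula of size $c$. Iterating with a nilpotent matrix gives $O((4nc)^{2d+2})$ pieces, where $d$ is the diameter of the factor graph. For SMI, Proposition 3.4 takes the place of this calculation. Zeng et al. (2020b) also describe tractability in terms of diameter, which does not depend on a root.

The ideas behind witnesses are classical. Vertices of a polyhedron are counted through the sets of tight constraints that determine them (Schrijver, 1986). Refinements of Fourier–Motzkin elimination label each derived inequality with the input inequalities it came from (see Imbert, 1993). Shostak (1981) composes two-variable constraints along paths. Our final multiplication is the standard count for AND/OR search trees (Dechter and Mateescu, 2007). What we add is the use of witnesses for the critical points of SMI, and the exact exponent $E$.

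## 6 CONCLUSIONS

A critical point of SMI is the solution of a few input equations along one path. Counting these sets of equations bounds the search space without a recurrence on piece counts. For every tree primal graph and every pseudo tree, the resulting exponent of $m$ is optimal.

## A PROOFS

### A.1 PROOF OF PROPOSITION 3.4

*Proof.* Trace a critical point $\alpha$ of $y$ back through the rules. Each use of (C3) takes one literal and moves down one edge of $H$. The trace ends either with (C1), which takes one literal, or with (C2), which takes two literals and moves down one more edge. In both cases the number of literals taken equals the number of vertices visited, which is at most $h(y)$.

The last rule fixes the values of its variables. Going back up the path, each remaining equation fixes one new variable, and finally $y=\alpha$. So the literals taken form a witness.

One set cannot witness two different values of $y$. Every nonempty set of at most $h(y)$ literals is the set of entries of some $h(y)$-tuple of literals, so there are at most $m^{h(y)}$ such sets. ∎

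### A.2 PROOF OF THEOREM 4.1

*Proof.* By Proposition 3.4, a call at $y$ has at most $m^{h(y)}+1\le2m^{h(y)}$ pieces. Their degrees are at most $n-1$, because each edge of $H$ adds at most $1$. The call therefore picks at most $2n\,m^{h(y)}$ values.

Multiply these bounds along the path of $T$ from the root to $y$. This shows that $y$ has at most $(2n)^{h_t}m^E$ AND nodes, and the same bound holds for its OR nodes. Summing over the $n$ variables gives $(2n)^{h_t+1}m^E$.

If $n\ge2$, then $(2n)^{h_t+1}\le2n\cdot n^{2h_t}\le2n^{3h_t}$. If $n=1$, then $(2n)^{h_t+1}=4$. Finally, $E\le h_ph_t$ and $l\ge1$. ∎

### A.3 PROOF OF COROLLARY 4.2

*Proof.* Every tree has a vertex whose removal leaves components of at most half its size (Jordan, 1869). Make this vertex the root of $T$ and recurse on the components. The result is a pseudo tree with $h_t\le1+\log_2n$. Every path of $G$ has at most $2h_0-1$ vertices, so $h_p\le2h_0-1$. Now apply Theorem 4.1. ∎

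### A.4 PROOF OF PROPOSITION 4.3

*Proof.* Write $k$ equations $v=\beta$ for each vertex $v$, and $k$ equations $u-v=\beta$ for each edge $uv$. Give every equation its own constant $\beta$ from $3^{-1},3^{-2},\dots$. The theory has the unit clauses $-1<v$ and $v<1$ for each vertex, and the clause $(s<\beta)\lor(s>\beta)$ for each equation $s=\beta$. It has primal graph $G$ and the stated number of literals.

Consider a call at $y$. The earlier values lie in $(-1,1)$ and avoid the points of type (C1), so they violate no clause. The current theory excludes only finitely many hyperplanes from an open cube. Hence PE_NODE discards no subinterval of $(-1,1)$ at any variable. It also does not merge pieces, since it runs before their polynomials are known.

Take a path from $y$ that attains $h(y)$. None of its variables has been instantiated. Choose one equation on each of its edges and one on its last vertex. There are $k^{h(y)}$ choices.

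Solving the chosen equations gives each variable of the path a signed sum of distinct constants, which lies in $(-\frac12,\frac12)$. By (C1) and (C3), each of these values is a critical point. The value of $y$ involves exactly the chosen constants. Different choices therefore give different values of $y$, because finite balanced ternary expansions are unique.

So every call at $y$ has at least $k^{h(y)}$ pieces, and it picks at least one value in each. Multiplying along a path of $T$ that attains $E$ gives at least $k^E$ nodes. ∎

## B PIECES AND DEGREES

This appendix checks the rules of Section 2. For a vertex $v$ of $H$, let $\theta_v$ consist of the current clauses in $v$ alone, and let $\theta_{v,c}$ consist of those in $v$ and a child $c$. The volume below $v$, as a function of $v$, is
$$p_v(v)=[\theta_v(v)]\prod_{c}\int[\theta_{v,c}(v,c)]\,p_c(c)\,\mathrm dc,$$
where brackets denote indicator functions. We show by induction from the leaves that $p_v$ is a polynomial on every open interval $J$ containing no critical point of $v$, with degree bounded as in Section 2.

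By (C1), the literals in $v$ alone have constant truth values on $J$. This settles the leaves. For a child $c$, draw the lines of the literals in $v$ and $c$, and the lines $c=\alpha$ for the critical points $\alpha$ of $c$. By (C2) and (C3), distinct lines do not meet over $J$, so they cut $J\times\mathbb R$ into bands.

On each band, $\theta_{v,c}$ has a constant truth value and $p_c$ is a single polynomial. Unbounded bands contribute zero, because the integrals are finite. A bounded band contributes either zero or $P(b(v))-P(a(v))$, where $a$ and $b$ are its affine boundaries and $P$ is an antiderivative of that polynomial.

Integrating out a child thus raises the degree by at most $1$, and the product over the children adds the degrees. Components of the current theory other than $H$ only multiply $p_y$ by a constant. ∎
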